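# The smallest penalty that stops automatic gradient boosting with stumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The automatic boosting algorithm of Lunde, Kleppe and Skaug (2020) adds trees while the reduction in training loss exceeds the optimism of a greedy split multiplied by the learning rate $\delta$. We determine how small this multiplier can be if the algorithm is to stop at all. For squared error loss, stumps, a large number of binary features and any fixed $\delta\in(0,1)$, the critical multiplier is $1/2$. Above it, boosting stops on every design for almost every response vector. Below it, there are fixed designs with polynomially many features and Gaussian noise on which, with probability tending to one, boosting never stops and interpolates the data in the limit. In this setting the published rule is therefore guaranteed to stop for $1/2<\delta<1$, and not for $\delta<1/2$. We also give a model with 20 observations on which the full algorithm, with its own tree growing and any $\delta\le 0.1$, runs forever with probability at least $0.98$.

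## 1 Introduction

The question behind this article is whether gradient tree boosting (GTB; Friedman, 2001) can be left to end its own iterations. Lunde et al. (2020) propose a way to do so without cross-validation. They approximate the optimism of a greedy split by an expected maximum of Cox–Ingersoll–Ross (CIR) processes, scale it by the variance of the current residuals, and compare it with the reduction in training loss. Since each tree is shrunk by the learning rate, they shrink its optimism by the same factor. At the learning rates in their experiments, $0.1$ and $0.01$, this discount is large.

It is not obvious that such a rule ever fires. The penalty decreases with the residuals, so fitting part of the noise lowers the price of fitting more.

Several earlier rules also inspect the residuals. Mallat and Zhang (1993) stop matching pursuit by comparing its normalized correlations with those of white noise, and Davis et al. (1997) study the normalized residual as a dynamical system. Luo et al. (2016) use the ratio of successive residual norms, and Stankewitz (2024) analyses early stopping for orthogonal greedy fitting. Both work under sparsity and conditions on the design. Hines and Hines (2026) recently proposed stopping by a score test. Hastie (2007) showed numerically that the trace formula can badly underestimate the degrees of freedom of a boosting path. We are not aware of earlier work that identifies the penalty needed for termination on arbitrary designs.

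In this article we replace the discount $\delta$ by a free multiplier $\kappa$. For stumps on binary features we show that the critical value is $\kappa=1/2$, whatever the learning rate in $(0,1)$. Half the optimism is also the minimal penalty in many Gaussian model selection problems (Birgé and Massart, 2007). The finding here is that shrinkage does not lower it.

The proofs borrow two ideas. The guarantee adapts the volume argument behind the data-rate theorems of control theory (Nair and Evans, 2004; Tatikonda and Mitter, 2004). The matching lower bound builds a design on which greedy boosting computes a digit expansion of the noise in a base just below two (Rényi, 1957). Such expansions tolerate small errors, as exploited by Daubechies et al. (2006).

Section 2 describes the algorithm, and Section 3 states the two bounds and their consequences for the learning rate. Section 4 gives the small example, and Section 5 discusses limitations. The two theorems are proved in the Appendix.

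## 2 Gradient tree boosting with automatic stopping

The loss is squared error, the $n\times m$ feature matrix is fixed, and arithmetic is exact. Let $M$ be the number of candidate splits, that is, pairs of a feature and a split point. For non-constant binary features, $M=m$.

Boosting starts from the residual $r_0=y-\bar y\mathbf 1$, which lies in $V=\{r\in\mathbb R^n:\sum_i r_i=0\}$. Iteration $k$ grows a tree greedily on $r_{k-1}$ and sets
$$r_k=(I-\delta P_k)r_{k-1},\tag{1}$$
where $P_k$ replaces a vector by its leaf means. On $V$, this is an orthogonal projection whose rank is the number of splits.

For a node $t$ with $n_t$ observations, let $s_t^2$ be the variance of its current residuals, with divisor $n_t$. Let $\Delta_t$ be the reduction in the sum of squares from its best split. The root is $t=1$, so $s_1^2=\|r_{k-1}\|^2/n$. Summing over the internal nodes gives
$$\|r_{k-1}\|^2-\|r_k\|^2=\delta(2-\delta)\sum_t\Delta_t.\tag{2}$$

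In this notation, the quantities in Sections 3.6 and 3.7 of Lunde et al. (2020) are
$$\mathcal R_t=\Delta_t/n_t,\qquad \hat C_{\mathrm{root},t}=2s_t^2/n_t,\qquad \tilde C_{\mathrm{stump},t}=(1+E_t)\hat C_{\mathrm{root},t}.$$
Here $E_t$ is the expected maximum of independent CIR processes, one per feature, observed at the split points. If $m_t$ binary features vary in the node, then $E_t=\mathcal E(m_t)$, where $\mathcal E(m)$ is the expected maximum of $m$ independent $\chi^2_1$ variables. It is classical that $\mathcal E(m)\sim2\log m$. Integrating the union bound $\min(1,me^{-x/2})$ gives
$$\mathcal E(m)\le 2\log m+2.\tag{3}$$

A new tree is started, and its root is split, as long as
$$\delta(2-\delta)\Delta_1>2\kappa E_1s_1^2.\tag{4}$$
The published algorithm has $\kappa=\delta$. (We follow its verbal description, since the printed stopping inequality has the direction reversed.) A node below the root is split when
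$$\Delta_t\ge 2E_ts_t^2.\tag{5}$$

We call (4) with $\kappa=\delta$, together with (5), the *full algorithm*. *Boosting with stumps* uses (4) and splits only the root. More generally, a procedure is *pooled* if every split it makes satisfies (4) with $\Delta_t$ in place of $\Delta_1$. Boosting with stumps is pooled.

## 3 Information theoretic limits to automatic stopping

### 3.1 Stopping problem

Rule (4) depends only on the direction of the residual. On noiseless data it can hold forever, for instance when $y$ is itself a stump. The relevant question is whether this can happen on a set of responses of positive Lebesgue measure, and hence with positive probability under Gaussian noise. For $y\sim N(\mu,\sigma^2I)$ we write
$$\rho=\|\mu-\bar\mu\mathbf 1\|^2/(n\sigma^2)$$
for the signal-to-noise ratio.

By (2) and (4), every iteration multiplies $\|r\|^2$ by at most $1-2\kappa E_1/n$. A run that never stops therefore converges to $y$, noise included.

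An informal count suggests when this is possible. Shrinking a generic vector in $n$ dimensions at that rate requires about $\kappa E_1\approx2\kappa\log m$ nats of information per iteration. Choosing a feature supplies at most $\log m$ nats, however small the step that follows. The two amounts agree at $\kappa=1/2$.

### 3.2 Penalties that guarantee termination

**Theorem 1.** *Let $0<\delta<1$, and consider a pooled procedure on any design with $M$ candidate splits. Suppose that*
$$\Gamma:=\kappa E_1-\log\frac{7M}{1-\delta}>0.$$
*Then the procedure stops for Lebesgue-almost every $y$. If $y\sim N(\mu,\sigma^2I)$, then for every integer $S\ge1$,*
$$P(\text{the run makes at least }S\text{ splits})\le\{e(1+\rho)\}^{n/2}\,\frac{e^{-\Gamma S}}{1-e^{-\Gamma}}.\tag{6}$$

For binary features and fixed $\kappa>1/2$, we have $\Gamma\sim(2\kappa-1)\log m$. The theorem then applies for all $m\ge m_0(\kappa,\delta)$, with no condition on $n$, the signal or the dependence between features. The expected total number of splits is $O(1+n\log(2+\rho)/\log m)$.

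### 3.3 Penalties that do not

**Theorem 2.** *Fix $0<\delta<1$ and $0<\kappa<1/2$. There are a constant $A$, a sequence of designs with $m\le n^A$ balanced binary features and $n,m\to\infty$, and mean vectors $\mu$ with $\rho\le(\log n)^2$, with the following property. If $y\sim N(\mu,\sigma^2I)$, then with probability tending to one, boosting with stumps satisfies (4) at every iteration, however ties are broken.*

The design is an orthogonal sum of identical units, each with three kinds of coordinates.

- A *reservoir* holds almost all of the signal. Every feature of the unit is weakly correlated with it, so it drains slowly and keeps the splits significant.
- A *counter* makes the greedy search visit groups of features in a fixed cyclic order.
- The *digit* coordinates make up almost all dimensions. The features of a group differ only in their signs on some digit coordinates, so the search selects the signs of the residual there.

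Each digit coordinate is corrected at least once while the step size falls by a factor just below two. The noise then shrinks as fast as the signal, and the residual never becomes insignificant.

The proof uses $E_1$ only through the bound (3), which holds under any dependence between the features. Evaluating the expected maximum exactly, without the independence approximation, would therefore not change the conclusion.

### 3.4 Applications to the learning rate

Setting $\kappa=\delta$ in the two theorems gives the following.

**Corollary.** *Consider boosting with stumps on $m$ binary features under the published stopping rule. If $1/2<\delta<1$ and $m\ge m_0(\delta)$, it stops on every design for almost every $y$. If $0<\delta<1/2$, there are designs with arbitrarily large $m$ on which it runs forever for a set of $y$ of positive measure.*

In terms of the split statistic, the critical threshold is
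$$\frac{\Delta_1}{s_1^2}\approx\frac{2\log m}{\delta(2-\delta)}.$$
This is $1/(2\delta)$ times the published threshold, or fifty times at $\delta=0.01$.

The value $\delta=1$ has to be excluded from Theorem 1. Let $n$ be a large power of two. As features, take the indicators of the four quarters of the sample and the $n-4$ Sylvester–Hadamard columns orthogonal to them. On an open set of $y$, the Hadamard coefficients decrease so quickly that each in turn explains more than half of the remaining sum of squares. With $\delta=1$ they are removed exactly.

The residual then lies in the three-dimensional span of the centred indicators. These form a regular tetrahedron, so one of them always explains at least a third of the sum of squares. No two are orthogonal, so the residual never vanishes unless it starts parallel to one of them. Hence (4) holds forever once $n/3>2\kappa\mathcal E(n)$.

## 4 A small example for the full algorithm

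Take $n=20$, and let $u$ equal $+1$ on the first ten observations and $-1$ on the last ten. For each $i$ in the first half and $j$ in the second, let $x^{ij}$ be $u$ with the signs at $i$ and $j$ reversed. These are the $m=100$ features.

**Proposition.** *On this design, let $y\sim N(12\sigma u,\sigma^2I)$ and $0<\delta\le0.1$. With probability at least $0.98$, the full algorithm never stops.*

*Proof.* We first show that the trees are stumps. A child of the root has ten observations, so $\Delta_t\le10s_t^2$. The other 99 features all vary in it. The maximum of 99 independent $\chi_1^2$ variables exceeds $4$, $5$ and $6$ with probabilities above $0.98$, $0.9$ and $0.7$. Hence $\mathcal E(99)>4(0.98)+0.9+0.7>5$. So (5) fails unless $s_t=0$, in which case further splits do not change the fit.

For a residual $r\in V$, put $z_l=u_lr_l$. The $z_l$ have the same mean $v$ in both halves. Consider the open cone
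$$\mathcal C=\{r\in V: z_l<5v/4\text{ for all }l\},$$
on which $v>0$. The coefficient of the stump on $x^{ij}$ is $r\cdot x^{ij}/20=v-(z_i+z_j)/10$, which is positive on $\mathcal C$. The algorithm therefore selects a smallest $z_l$ in each half.

Write these as $z_i=(1-\alpha)v$ and $z_j=(1-\alpha')v$. On $\mathcal C$ we have $0\le\alpha,\alpha'<9/4$, and the selected coefficient is
$$c=0.8\,v\,\{1+(\alpha+\alpha')/8\}.$$
Averaging $(z_l-z_i)(5v/4-z_l)\ge0$ over the first half bounds its variance by $\alpha v^2/4$, and likewise for the second half. Thus $s_1^2\le v^2\{1+(\alpha+\alpha')/8\}$, and
$$\Delta_1=20c^2\ge12.8\,s_1^2.$$
By (3), the threshold for $\Delta_1/s_1^2$ is at most $(2\log100+2)/0.95<11.9$. So (4) holds throughout $\mathcal C$.

Next we show that $\mathcal C$ is invariant. With $q=\delta c$, the update raises $z_i$ and $z_j$ by $q$, lowers every other $z_l$ by $q$, and lowers $v$ by $0.8q$. The slack $5v/4-z_l$ is unchanged for $l\ne i,j$. At $i$ it equals $(0.25+\alpha)v$ and falls by $2q\le(0.205+0.02\alpha)v$, so it stays positive. The same holds at $j$.

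Finally, each of the twenty initial slacks is normal with mean $3\sigma$ and variance $(0.9+1/320)\sigma^2$. Hence $P(r_0\notin\mathcal C)\le20\,\Phi(-3.15)<0.02$. ∎

## 5 Discussion

The optimism of a single shrunken stump is linear in the learning rate. The penalty needed to guarantee that a sequence of stumps ends is, to first order, independent of it. Thus the discount used by Lunde et al. (2020) cannot go below one half if the rule is to stop on all binary designs. A different remedy is to bound $s_1^2$ in (4) below by a positive constant. Every iteration then removes a fixed amount from the sum of squares, but the constant must be supplied from outside the rule.

These are worst-case results for fixed designs, and they do not contradict the good performance reported on benchmark data. The designs in Theorem 2 are artificial and very large, although Section 4 shows that the phenomenon also occurs in small samples.

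Three questions remain open.

- The boundary case $\kappa=1/2$ is not settled.
- Rule (5) uses the variance within each node, so the full algorithm is not pooled. We have shown that it can run forever for $\delta\le0.1$, but have not determined its critical learning rate.
- For continuous features, Theorem 1 charges $\log M$, which can far exceed the expected CIR maximum. We do not know whether this is necessary.

## Appendix A: Derivation of Theorem 1

Let $d=n-1$, and let $\pi$ be the uniform distribution on the unit sphere of $V$. For an invertible linear map $F$ on $V$, computing the volume of $\{r:\|Fr\|\le1\}$ in polar coordinates gives $\int\|Fr\|^{-d}\,d\pi(r)=|\det F|^{-1}$. By Markov's inequality,
$$\pi\{r:\|Fr\|\le\omega\}\le\omega^d/|\det F|.\tag{7}$$

Fix a sequence of $K$ trees with $T_1,\dots,T_K\ge1$ splits, and let $S=\sum_kT_k$. Put $F=(I-\delta P_K)\cdots(I-\delta P_1)$, so that $\det F=(1-\delta)^S$.

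Suppose a run begins with this sequence. By (2) and pooling, $\|r_k\|^2\le(1-x_k)\|r_{k-1}\|^2$, where $x_k=2\kappa E_1T_k/n\le1$. Moreover,
$$(1-x_k)^{d/2}\le e^{-(n-1)x_k/2}\le e^{-(\kappa E_1-1/2)T_k}.$$
By (7), the directions of $r_0$ that can produce this sequence lie in a set of $\pi$-measure at most $\{e^{1/2-\kappa E_1}/(1-\delta)\}^S$.

There are at most $(4M)^S$ sequences with $S$ splits in total. To see this, list the internal nodes in preorder, tree after tree, and record for each its split and which of its two children are internal. Since $4e^{1/2}<7$, the directions from which a run can make at least $S$ splits lie in a set of $\pi$-measure at most
$$\sum_{S'\ge S}e^{-\Gamma S'}=\frac{e^{-\Gamma S}}{1-e^{-\Gamma}}.\tag{8}$$
Letting $S\to\infty$ proves the first claim.

For Gaussian $y$, the residual $r_0$ is $N(\mu_0,\sigma^2I)$ on $V$, with $\|\mu_0\|^2=n\rho\sigma^2$. If $\rho=0$, its direction has law $\pi$. If $\rho>0$, completing the square shows that its density relative to $N(0,(1+\rho)\sigma^2I)$ is at most
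$$(1+\rho)^{d/2}\exp\{\|\mu_0\|^2/(2\rho\sigma^2)\}\le\{e(1+\rho)\}^{n/2}.$$
The reference law has uniform direction, so (8) gives (6). ∎

## Appendix B: Derivation of Theorem 2

### B.1 Parameters

A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows. Its first row may be taken constant. Hadamard matrices exist for all powers of two and are closed under Kronecker products. A conference matrix has zero diagonal, entries $\pm1$ elsewhere, and orthogonal rows.

Call an integer a *Paley order* if it is one more than a prime congruent to $3$ modulo $4$. Both kinds of matrix exist for every Paley order (Paley, 1933). By the prime number theorem for arithmetic progressions, the ratio of consecutive Paley orders tends to one.

Fix $\zeta>0$ and $\theta$ with $2\kappa(1+\zeta)<\theta<1$, and put $\gamma=2\delta/(2-\delta)<2$. Let $p\to\infty$ through powers of two. All asymptotic notation refers to this limit, and constants may depend on $\delta$, $\theta$ and $\zeta$.

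Choose a Paley order $Q\in[p^{15},2p^{15}]$, and set
$$L=2^{p/4},\qquad\eta=1/Q,\qquad a=\eta/L.$$
Choose an even integer $G$ and a Paley order $H\le G(L-1)$ such that
$$\gamma aG\to\theta\log2,\qquad H\sim GL.\tag{9}$$
In particular, $p^4<G=O(p^{15}2^{p/4})$.

### B.2 A stable counter

The counter has $2p$ coordinates, arranged in pairs $(i,0),(i,1)$ for $1\le i\le p$. On $\mathbb R^{2p}$, a dot denotes the ordinary inner product and $|\cdot|$ the Euclidean norm.

**Lemma 1.** *For large $p$ there are vectors $b_k\in\{\pm1\}^{2p}$, $k\in\mathbb Z_G$, such that $\xi_k=(b_k-b_{k+1})/2$ satisfies:*

*(a) $\xi_k$ has exactly one nonzero entry in each pair, so that $b_k\cdot\xi_k=|\xi_k|^2=p$;*

*(b) $b_k\cdot\xi_{k'}\le p-2$ whenever $k'\ne k$;*

*(c) any product of $j$ cyclically consecutive matrices $I-\delta\xi_k\xi_k^{\mathsf T}/p$ has norm at most $2e^{-\lambda j}$, where $\lambda=\delta/(2p^{12})$.*

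*Proof.* Let the $b_k(i,0)$ be independent uniform signs, and put $b_k(i,1)=(-1)^kb_k(i,0)$. As $G$ is even, (a) holds.

If $k=k'+1$, then $b_k\cdot\xi_{k'}=-p$. For any other $k\ne k'$, it is a sum of $p$ independent uniform signs. So (b) fails with probability at most $G^22^{-p}\to0$.

For (c), let $J=p^4$. The $\xi_k$ with $k$ even are independent, and $E\,\xi_k\xi_k^{\mathsf T}=I/2$. Average $\xi_k\xi_k^{\mathsf T}$ over the $J/2$ even indices in a window of $J$ consecutive indices. By Hoeffding's inequality, a given entry differs from its mean by more than $1/(8p)$ with probability at most $2e^{-p^2/256}$. A union bound over the $4p^2$ entries and $G$ windows shows that, with probability tending to one, every such average is at least $I/4$. Then $\sum_k\xi_k\xi_k^{\mathsf T}/p\succeq I$ on every window. Fix a realization with this property and (b).

The rest is a standard argument for relaxed projections. Let $h_1,\dots,h_J$ be the unit vectors $\xi_k/\sqrt p$ of a window. Given $x_0$, put $c_j=h_j\cdot x_{j-1}$ and $x_j=x_{j-1}-\delta c_jh_j$. Then $|h_j\cdot x_0|\le\sum_i|c_i|$, so
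$$|x_0|^2\le\sum_j(h_j\cdot x_0)^2\le J^2\sum_jc_j^2.$$
Also $|x_0|^2-|x_J|^2=\delta(2-\delta)\sum_jc_j^2$. The product over a window therefore has norm at most $1-\delta/(2J^2)$. Each single factor has norm at most one, and (c) follows. ∎

### B.3 The dynamics of one unit

A *unit* has $H-1$ coordinates with weights $\omega_j$, and inner product $\langle v,x\rangle=\sum_j\omega_jv_jx_j$. Its state is $v=(z,u,w)$, where

- $z$ is one reservoir coordinate, of weight $a$;
- $u$ consists of the $2p$ counter coordinates, each of weight $(1-\eta)/p$;
- $w$ consists of $H-2-2p$ digit coordinates, each of weight $a$.

Divide the digit coordinates into $L-1$ nonempty classes of size at most $G$. For each class $c$, fix a surjection $k\mapsto j_c(k)$ from $\mathbb Z_G$ onto it.

An *atom* is indexed by $k\in\mathbb Z_G$ and $\epsilon\in\{\pm1\}^{L-1}$. It equals $1$ on the reservoir, $\xi_k$ on the counter, $\epsilon_c$ at $j_c(k)$ for each $c$, and $0$ elsewhere. Its squared norm is $a+(1-\eta)+(L-1)a=1$.

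A *greedy step* chooses an atom $x$ maximizing $|\langle v,x\rangle|$ and replaces $v$ by $v-\delta\langle v,x\rangle x$. Let $v_k=(z_k,u_k,w_k)$ be the state after $k$ steps. Define the nominal step size and the counter error by
$$\bar q_k=\gamma az_k,\qquad d_k=u_k-\bar q_kb_k/2,$$
with indices of $b$ and $\xi$ read modulo $G$.

**Lemma 2.** *Suppose that $\bar q_0>0$, $|d_0|\le\bar q_0/(4p^2)$ and $\|w_0\|_\infty\le\bar q_0$. Then, uniformly over such initial states and all $k\ge0$, we have $v_k\ne0$ for large $p$, and*
$$\delta(2-\delta)\max_x\langle v_k,x\rangle^2\ge(1-o(1))\,2\gamma a\,\langle v_k,v_k\rangle.\tag{10}$$

*Proof.* Say that step $k$ *visits* the digit coordinates $j_c(k)$. We prove the following by induction on $k$.

- (i) Each step $l<k$ subtracted $q_l$ times an atom with index $l$, where $|q_l-\bar q_l|\le p^{-2}\bar q_l$.
- (ii) Each digit coordinate of $w_k$ has absolute value at most $(1+p^{-2})\bar q_l$, where $l<k$ is its latest visit, or $l=0$ if there has been none.
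- (iii) $|d_k|\le p^{-2}\bar q_k$.

These hold at $k=0$. Assume them up to time $k$. Since $\bar q_{l+1}=\bar q_l-\gamma aq_l$, statement (i) gives
$$1-\gamma a(1+p^{-2})\le\bar q_{l+1}/\bar q_l<1.\tag{11}$$
By (9), $\bar q$ falls by a factor of at most $2^{\theta+o(1)}$ over any $G$ steps. Every digit coordinate is visited in any $G$ consecutive steps. Since $\theta<1$, statement (ii) implies, for large $p$,
$$\|w_k\|_\infty\le2(1-p^{-2})\bar q_k.\tag{12}$$

*The choice of atom.* By (iii), $\|u_k\|_\infty\le\bar q_k$. For an atom $x$ with index $k'$,
$$\langle v_k,x\rangle=\frac{\bar q_k}{\gamma}+\frac{\bar q_k\,b_k\cdot\xi_{k'}}{2p}+\frac{d_k\cdot\xi_{k'}}{p}+R,\qquad|R|\le3\eta\bar q_k,\tag{13}$$
where $R$ is $-\eta\,u_k\cdot\xi_{k'}/p$ plus the contribution of the digits. The last two terms together have absolute value at most $(p^{-5/2}+3\eta)\bar q_k\le p^{-2}\bar q_k$.

The first term is at least $\bar q_k/2$. By Lemma 1, the second equals $\bar q_k/2$ for $k'=k$, and otherwise lies in $[-\bar q_k/2,\ \bar q_k/2-\bar q_k/p]$. So the largest absolute value in (13) is attained with a positive sign at $k'=k$. Each $\epsilon_c$ is then the sign of the visited coordinate, or arbitrary if that coordinate is zero.

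Since $\delta(1/\gamma+1/2)=1$, the step size is
$$q_k=\bar q_k+\delta\,d_k\cdot\xi_k/p+\delta R.\tag{14}$$
This proves (i) at time $k+1$, and extends (11) to $l=k$.

*The digits.* By (12), a visited coordinate has absolute value $g\le2q_k$. Its new absolute value is $|g-q_k|\le q_k\le(1+p^{-2})\bar q_k$. The other digit coordinates do not change. This proves (ii) at time $k+1$.

*The counter.* We have $u_{k+1}=u_k-q_k\xi_k$ and $b_{k+1}=b_k-2\xi_k$. Using (14),
$$d_{k+1}=(I-\delta\xi_k\xi_k^{\mathsf T}/p)\,d_k+f_k,\qquad f_k=-\delta R\,\xi_k+\gamma aq_kb_{k+1}/2.$$
As $a=\eta/L$, we get $|f_k|\le4\eta\sqrt p\,\bar q_k$. The same recursion holds at all earlier steps. Since $a=o(\lambda)$, (11) gives $\bar q_l\le e^{\lambda(k+1-l)/2}\bar q_{k+1}$ for $l\le k$. Lemma 1(c) now yields
$$\frac{|d_{k+1}|}{\bar q_{k+1}}\le\frac1{2p^2}+8\eta\sqrt p\sum_{j\ge0}e^{-\lambda j+\lambda(j+1)/2}=\frac1{2p^2}+O(p^{-5/2}).$$
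This proves (iii) at time $k+1$ and completes the induction.

Finally, $\max_x\langle v_k,x\rangle=q_k/\delta\ge(1-p^{-2})\bar q_k/\delta>0$. On the other hand,
$$\langle v_k,v_k\rangle\le\bar q_k^2\Big(\frac1{\gamma^2a}+2+4aH\Big)=(1+o(1))\frac{\bar q_k^2}{\gamma^2a},$$
because $aH=O(L)$ and $1/a=QL$. As $\gamma(2-\delta)/\delta=2$, these two bounds give (10). ∎

### B.4 Realization by binary features

Let $U=2^{\lceil\zeta L\rceil}$, $N=QpLU$ and $n=NH$. Write $\mathsf H_s$ for a Hadamard matrix of order $s$, $\Pi_s$ for the cyclic shift matrix, and $\mathsf C_Q$ for a conference matrix. Define the $N\times N$ matrices
$$\mathsf A_i=\mathsf C_Q\otimes\Pi_p^{\,i}\otimes\mathsf H_L\otimes\mathsf H_U\quad(1\le i\le p),$$
$$\mathsf B_c=I_Q\otimes\mathsf H_p\otimes\Pi_L^{\,c}\otimes\mathsf H_U\quad(0\le c<L).$$
Each has entries in $\{0,\pm1\}$ and orthogonal rows. Their supports partition the $N\times N$ array. A row of $\mathsf A_i$ has $N(1-\eta)/p$ nonzero entries, and a row of $\mathsf B_c$ has $Na$.

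Assign the matrix $\mathsf B_0$ to the reservoir, $\mathsf A_i$ to both coordinates of counter pair $i$, and $\mathsf B_c$ to all coordinates of digit class $c$. Also assign to each of the $H-1$ coordinates $j$ its own non-constant row $\chi_j$ of $\mathsf H_H$, whose first row is constant. For $1\le\nu\le N$, put
$$\phi_{\nu j}=(\text{row }\nu\text{ of the matrix assigned to }j)\otimes\chi_j\in\mathbb R^n.$$
These $N(H-1)$ vectors lie in $V$, are orthogonal, and satisfy $\|\phi_{\nu j}\|^2=n\omega_j$. Together with the $N-1$ vectors $\psi\otimes\mathbf 1$, where $\psi$ is a non-constant row of a normalized $\mathsf H_N$, they form an orthogonal basis of $V$.

The features are these last $N-1$ vectors, which we call *auxiliary*, and the vectors $\sum_jx_j\phi_{\nu j}$ for every $\nu$ and every atom $x$. An atom uses exactly one coordinate assigned to each of the matrices $\mathsf A_i$ and $\mathsf B_c$. Every feature is therefore a $\pm1$ vector with sum zero.

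There are $m=NG2^{L-1}+N-1$ features, so
$$\log m=(1+\zeta+o(1))L\log2,\qquad\log n=(\zeta+o(1))L\log2.\tag{15}$$
Thus $m\le n^{2+1/\zeta}$ for large $p$.

For a balanced $\pm1$ feature $X$ and $r\in V$, the fitted stump is $(r\cdot X/n)X$, and it reduces the sum of squares by $n(r\cdot X/n)^2$. Let $v^\nu$ be the vector of coefficients of $r$ along $(\phi_{\nu j})_j$. If $X$ comes from $\nu$ and $x$, then $r\cdot X/n=\langle v^\nu,x\rangle$.

Each boosting iteration therefore either performs a greedy step in one unit or shrinks one auxiliary coefficient. It changes nothing else.

### B.5 The stopping rule never fires

Suppose that all $N$ units start as required in Lemma 2. At any iteration, let $c_*>0$ be the largest value of $|r\cdot X/n|$ over all features. Then $\Delta_1=nc_*^2$, and every auxiliary coefficient is at most $c_*$ in absolute value. By (10),
$$s_1^2=\frac{\|r\|^2}{n}\le Nc_*^2\Big\{(1+o(1))\frac{\delta(2-\delta)}{2\gamma a}+1\Big\}.$$
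Since $n=NH$ and $a\to0$, (9) gives
$$\frac{\delta(2-\delta)\Delta_1}{s_1^2}\ge(1-o(1))\,2\gamma aH=(2\theta+o(1))L\log2,$$
uniformly over iterations. By (3) and (15),
$$2\kappa E_1\le\{4\kappa(1+\zeta)+o(1)\}L\log2.$$
As $\theta>2\kappa(1+\zeta)$, rule (4) holds at every iteration once $p$ is large.

It remains to arrange the initial conditions. Put $q_*=4\sigma\sqrt{\log n/(na)}$. Let $\mu\in V$ have zero auxiliary coefficients and, in every unit, the state
$$z=q_*/(\gamma a),\qquad u=q_*b_0/2,\qquad w=0.$$

The noise coefficient along $\phi_{\nu j}$ is $N(0,\sigma^2/(n\omega_j))$. With probability at least $1-2/n$, all these coefficients are within $2\sqrt{\log n}$ standard deviations of zero. On that event, the noise changes each reservoir and digit coordinate by at most $q_*/2$, and each counter coordinate by at most $q_*\sqrt{ap}$. In every unit,
$$\bar q_0=(1+O(a))q_*,\qquad\|w_0\|_\infty\le q_*/2,\qquad|d_0|=O(p\sqrt a)\,q_*=o(q_*/p^2).$$
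So Lemma 2 applies to all units.

Finally, since $Ha^2$ is of order $La=1/Q$,
$$\rho=O\Big(\frac{Nq_*^2}{a\sigma^2}\Big)=O\Big(\frac{\log n}{Ha^2}\Big)=O(Q\log n).$$
By (15), $p=O(\log\log n)$. Hence $Q=o(\log n)$, and $\rho\le(\log n)^2$ for large $p$. ∎
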